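# Partially-Ordered Knapsack on Crown-Free and Induced-Minor-Free Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *partially-ordered knapsack* problem (POK) asks for a precedence-closed set of items of maximum weight whose size is at most a capacity $b$. Kolliopoulos and Steiner gave an $O(n^4/\varepsilon)$-time FPTAS for $n$ items under a 2-dimensional order. We strengthen this theorem in three ways.

First, we give an FPTAS for every *crown-free* order. This class contains the 2-dimensional, interval and convex bipartite orders and has unbounded dimension. Given the $m$ comparable pairs, the scheme runs in $\tilde O(m/\varepsilon^2)$ time, where $\tilde O$ hides a polynomial in $\log(nb/\varepsilon)$. Second, for a 2-dimensional order given by two linear extensions we reduce the time to $\tilde O(n/\varepsilon)$, which is optimal up to subpolynomial factors under the Strong Exponential Time Hypothesis (SETH). Third, we give a randomized PTAS for all orders whose comparability graph excludes a fixed induced minor.

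## 1 Introduction

Let $P=(N,\prec)$ be a poset on $n$ *jobs*. Job $j$ has a weight $w_j$ and a processing time $p_j$, both nonnegative integers. For $S\subseteq N$ let $\downarrow S=\{i: i\preceq j\text{ for some }j\in S\}$, and define $\uparrow S$ symmetrically. An *ideal* is a set $I$ with $\downarrow I=I$. Given an integer $b\ge1$, POK asks for an ideal that maximizes $w(I)$ subject to $p(I)\le b$. We write $OPT$ for the optimum, $W$ for $w(N)$, and $m$ for the number of pairs $i\preceq j$. Running times count arithmetic operations.

POK contains the densest $k$-subgraph problem, so approximation schemes require some restriction on the order. Johnson and Niemi [10] gave an FPTAS for trees. Woeginger [21] gave pseudopolynomial algorithms for interval orders and convex bipartite orders. Kolliopoulos and Steiner [12] treated the *2-dimensional* orders, which are the intersections of two linear orders. They obtained an exact $O(n^2W)$ algorithm and an $O(n^4/\varepsilon)$ FPTAS. We know of no published improvement of either the class or these bounds. For the empty order, an FPTAS with time $\tilde O(n+\varepsilon^{-2})$ is known [7, 17].

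**Crown-free orders.** A *crown* consists of jobs $a_1,\dots,a_k,c_1,\dots,c_k$, $k\ge3$, whose only relations are $a_i\prec c_i$ and $a_{i+1}\prec c_i$, with indices modulo $k$. A poset is *crown-free* if no induced subposet is a crown. Crowns form one of several infinite families of obstructions to dimension two [20]. We show that excluding this one family suffices for an FPTAS, and that the time can be $\tilde O(m/\varepsilon^2)$ (Theorem 2.2). The class includes all orders of interval dimension at most two and all chordal bipartite orders, and hence the classes of [21].

Our recurrence adapts the decomposition of $\beta$-acyclic hypergraphs due to Capelli [5]; see also [6]. That decomposition and Lemma 2.1 already lead to a polynomial bound. The near-linear bound also needs a rule for trimming lists of partial solutions whose error does not grow with the number of steps.

**2-dimensional orders.** Here we obtain an exact algorithm with time $O(nW\log n)$ and an FPTAS with time $\tilde O(n/\varepsilon)$ (Theorem 3.1). The recurrence is a constrained path problem, but published path algorithms do not give this bound. The classical scheme [14] costs an extra factor equal to the number of vertices, and the algorithm of [4] for acyclic graphs takes at least quadratic time in that number. The near-linear algorithm of Ashvinkumar [3] approximates both criteria, whereas POK must respect the capacity exactly.

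**Orders with an excluded induced minor.** An *induced minor* of a graph is obtained by deleting vertices and contracting edges. For every fixed graph $H$ we give a randomized PTAS for the orders whose comparability graph has no induced minor $H$ (Theorem 4.1). This covers orders with no long crown, orders whose cover graph excludes a minor, containment orders of disks, and 3-dimensional orders. No geometric representation is needed. The main tool is the separator theorem of Korhonen and Lokshtanov [13]. We do not obtain an FPTAS at this level of generality.

The exponents hidden by $\tilde O$ are large constants. We therefore also state simpler bounds that do not depend on $b$.

Sections 2, 3 and 4 treat the three classes in turn. Section 5 gives an application to scheduling, and Section 6 gives lower bounds. The trimming rule is analyzed in the Appendix.

## 2 POK on crown-free orders

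We first delete every job $j$ with $p(\downarrow j)>b$. Afterwards $p(N)\le nb$ and $w_{\max}\le OPT\le nw_{\max}$. Assume $OPT>0$. By trying $O(\log n)$ values, we may assume that we know $V$ with $V\le OPT\le2V$.

### 2.1 A pseudopolynomial algorithm

We describe recurrences by *circuits*. Each gate of a circuit carries a nonempty set of (weight, processing time) pairs. An input gate carries one pair. Every other gate is the union, or the elementwise sum, of two earlier gates. A *derivation* of a pair follows one argument of each union and both arguments of each sum.

As in [12, Lemma 3.1], form a bipartite graph $G=(X,Y;E)$. Job $j$ has a copy $x_j\in X$ carrying $p_j$ and a copy $y_j\in Y$ carrying $w_j$, and $x_iy_j\in E$ exactly when $i\preceq j$. Write $\Gamma(A)$ for the neighborhood of $A$. POK is equivalent to maximizing $w(A)$ over the sets $A\subseteq Y$ with $p(\Gamma(A))\le b$.

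**Lemma 2.1** *If $P$ is crown-free, then $G$ has no chordless cycle of length six or more.*

**Proof.** Such a cycle gives jobs $a_1,\dots,a_k,c_1,\dots,c_k$, $k\ge3$, with $a_i\preceq c_j$ exactly when $j\in\{i-1,i\}$. If $a_i\preceq a_j$, then $\{j-1,j\}\subseteq\{i-1,i\}$, so $i=j$. Thus the $a_i$ form an antichain, and by symmetry so do the $c_j$. Finally, $c_j\preceq a_i$ would put both $a_j$ and $a_{j+1}$ in $\downarrow a_i$. Hence the jobs form a crown. ∎

For a graph as in Lemma 2.1, the sides $X$ and $Y$ can be linearly ordered in $O(m\log n)$ time [15, 19] so that

$$x<x',\quad y<y',\quad xy,\,xy',\,x'y\in E\quad\Longrightarrow\quad x'y'\in E.\tag{1}$$

**Lemma 2.2** *Let $K$ be a connected vertex set spanning an edge, with largest vertices $x\in X$ and $y\in Y$. Every $y'\ge y$ that has a neighbor in $K$ is adjacent to $x$. The same holds with the sides exchanged.*

**Proof.** Take a shortest path $y'=v_0,\dots,v_k=x$ in $K\cup\{y'\}$, and suppose $k\ge3$. The path has no chord, so by (1), $v_i>v_{i+2}$ implies $v_{i+1}>v_{i+3}$. Since $v_0>v_2$, we reach $v_{k-2}>v_k=x$, a contradiction. ∎

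A *block* is a component of the subgraph induced by an initial segment of $X$ and an initial segment of $Y$. By Lemma 2.2, the largest vertices $x,y$ of a block with an edge are adjacent. They determine the block, which we denote by $C(x,y)$. The components left after deleting $x$ or $y$ from it are again blocks.

For a block $K$ let

$$F(K)=\{(w(A),\,p(\Gamma(A)\cap K)):A\subseteq K\cap Y\}.$$

For a single vertex this set has at most two pairs. Let $R(x,y)$ be defined like $F(C(x,y))$, but using only sets $A$ that contain $y$.

Let $x^-$ be the largest neighbor of $y$ below $x$. The component of $y$ in $C(x,y)-x$ is $C(x^-,y)$. If $x^-$ does not exist, this component is $\{y\}$, and we read $R(x^-,y)$ as $\{(w_y,0)\}$. Consequently

$$F(C(x,y))=R(x,y)\ \cup\sum_{K\text{ component of }C(x,y)-y}F(K),\tag{2}$$

$$R(x,y)=R(x^-,y)+(0,p_x)+\sum_{K\not\ni y\text{ component of }C(x,y)-x}F(K).\tag{3}$$

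The output is the sum of $F(K)$ over the components of $G$.

The long sums can share their work. Fix $y$, of degree $d$. For each neighbor $x'$ of $y$, let $K_{x'}$ be the component of $x'$ in $C(x',y)-y$. It is either $\{x'\}$ or $C(x',y')$, where $y'$ is the largest neighbor of $x'$ below $y$. By Lemma 2.2, every component in (2) is one of these $d$ blocks.

The block $K_{x'}$ occurs in (2) from $x=x'$ until $x$ reaches the first vertex beyond $x'$ that has a neighbor in $K_{x'}$. By Lemma 2.2 this is the next neighbor of $y'$. If there is no such vertex, the block never drops out. So each term occurs in an interval of the $d$ sums, and this interval is easily found.

Build a balanced binary tree on the $d$ sums, and assign each term to the $O(\log d)$ nodes that partition its interval. Adding the terms along root-to-leaf paths, with common prefixes shared, produces all $d$ sums with $O(d\log n)$ gates. The sums in (3) are treated symmetrically for each fixed $x$, with the first index of every interval omitted.

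The arguments of each sum belong to disjoint nonempty vertex sets. Thus the circuit is acyclic, no gate occurs twice in a derivation, and a derivation reveals its set $A$. To evaluate the circuit, store at each gate the least processing time for each weight. This costs $O(W^2)$ per gate, and we have proved the following.

**Theorem 2.1** *A crown-free POK instance given by its comparable pairs has a circuit with $O(m\log n)$ gates, constructible in $O(m\log n)$ time. The instance can be solved exactly in $O(mW^2\log n)$ time.*

### 2.2 Obtaining an FPTAS

Replace each $w_j$ by $\lfloor2nw_j/(\varepsilon V)\rfloor$. In the original units, any set loses at most $\varepsilon V/2$. Only rounded weights up to $W'=4n/\varepsilon$ matter. Exact evaluation, over all guesses of $V$, is therefore an FPTAS with time $O(mn^2\varepsilon^{-2}\log^2n)$.

To remove the factor $n^2$, we shorten the lists using the next lemma, which is proved in the Appendix. Its error bound does not depend on $T$.

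**Lemma 2.3** *Let $U\ge2$, $\mu\ge1/U$ and $\Lambda=\mu\mathbb Z\times\mathbb Z$. Put $Q=c_0\lceil\log_2U\rceil^2$ for a sufficiently large absolute constant $c_0$. There is a rule that selects a subset $\Pi(B)$ of each finite $B\subset\Lambda$, with $Q^{O(1)}$ points in each vertical strip of width one. It takes $|B|Q^{O(1)}$ time after sorting and has the following property.*

*Let $B_0,\dots,B_T$ be finite subsets and $o_0,\dots,o_T$ points of $\Lambda$, all with ordinates in $[-U,U]$, and let $o_0\in B_0$. Suppose that $z+o_{t+1}-o_t\in B_{t+1}$ whenever $t<T$ and $z\in\Pi(B_t)$ is within horizontal distance $Q^2$ of $o_t$. Then $\Pi(B_T)$ contains a point within horizontal distance $Q^2$ of $o_T$ and at least as high as $o_T$.*

Discard gates that do not feed the output. Every remaining pair has processing time at most $nb$. Set

$$U=8nb,\qquad \beta=\frac{\varepsilon}{2+2\lceil\log_2W'\rceil},\qquad\varepsilon'=\frac{\beta}{2Q^2}.$$

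At *level* $i$, for $0\le i\le\lceil\log_2W'\rceil$, draw a pair $(w,p)$ as the point $(w/(\varepsilon'2^i),-p)$. The horizontal spacing is at least $1/(8n)$, so Lemma 2.3 applies.

At each gate, form the union or sum of the lists of its arguments. For each level $i$, apply $\Pi$ to the resulting pairs of weight at most $2^{i+1}$. The list of the gate consists of all selected pairs, with pointers to their origins. It has length $\tilde O(1/\varepsilon)$.

**Lemma 2.4** *Let $\phi(0)=0$ and $\phi(w)=\beta w(1+\log_2w)$ for $w\ge1$. If a gate carries $(w,p)$ with $w\le W'$, then its list contains a pair $(\bar w,\bar p)$ with $\bar p\le p$ and $|\bar w-w|\le\phi(w)$.*

**Proof.** We use induction on a derivation of $(w,p)$. Follow it down to an input gate, taking a heavier argument at each sum. The arguments left aside have weights $w^{(j)}\le w/2$ with $\sum_jw^{(j)}\le w$. Replace them by the listed pairs supplied by induction. For $w\ge1$, this changes the weight by at most $\sum_j\phi(w^{(j)})\le\beta w\log_2w$. For $w=0$ it leaves the weight unchanged. It does not increase the processing time.

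Let $i\ge0$ be minimal with $2^i\ge w$. Let $o_0,\dots,o_T$ be the modified partial sums along the path, starting at the input gate. Let $B_t$ be the set to which $\Pi$ is applied at level $i$ of the corresponding gate.

Each $o_t$ has weight at most $\frac32\cdot2^i$. A horizontal distance of $Q^2$ represents weight $\beta2^{i-1}$. Hence the cutoff at $2^{i+1}$ removes no point required by Lemma 2.3. That lemma adds a weight error of at most $\beta2^{i-1}$ and no processing time. The error is at most $\beta w$ if $w\ge1$. If $w=0$, it is an integer smaller than one. ∎

Since $\phi(w)\le\varepsilon w/2$, the best feasible pair in the output list gives an ideal of original weight at least $(1-\varepsilon/2)(OPT-\varepsilon V/2)\ge(1-\varepsilon)OPT$. A sum gate costs $\tilde O(\varepsilon^{-2})$. A union, or a sum with an input gate, costs $\tilde O(\varepsilon^{-1})$. This gives our main theorem.

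**Theorem 2.2** *POK on crown-free orders, given by their $m$ comparable pairs, has a deterministic FPTAS with running time $\tilde O(m/\varepsilon^2)$. It also has one with running time $O(mn^2\varepsilon^{-2}\log^2n)$.*

## 3 POK on 2-dimensional orders

Number the jobs along the first linear extension, and let $r(j)$ be the position of $j$ in the second. The sums $p(\downarrow j)$ needed for preprocessing take $O(n\log n)$ time by a standard sweep.

Put $z_j=(w_j,p_j)$ and $r(0)=n+1$. Following [12], classify ideals by their highest numbered job. Let $S_k$ be the set of pairs $(w(I),p(I))$ of the ideals with highest job $k$, and let $S_0=\{(0,0)\}$. For $0\le h\le n$ define

$$F_k(h)=\bigcup_{0\le j\le k,\ r(j)>h}\Big(S_j+\sum_{j<i\le k,\ r(i)\le h}z_i\Big).$$

Consider an ideal with highest job $k$. Let $j$ be its next highest numbered maximal job, or $0$ if there is none. Then $r(j)>r(k)$, and the ideal is the disjoint union of an ideal with highest job $j$ and the set $\{i:j<i\le k,\ r(i)\le r(k)\}$. Conversely, every such union with $r(j)>r(k)$ is an ideal. Therefore

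$$S_k=F_{k-1}(r(k))+z_k,\qquad F_k(h)=\begin{cases}F_{k-1}(h)+z_k,&h\ge r(k),\\F_{k-1}(h)\cup S_k,&h<r(k).\end{cases}$$

The output is $F_n(0)$. The gates $S_k$ met by a derivation name the maximal jobs of its ideal.

Both updates have the form $Z\mapsto(Z+z)\cup S$, where $S$ may be absent. Applying $(z,S)$ and then $(z',S')$ gives the map $(z+z',(S+z')\cup S')$. So a composition costs $O(1)$ gates.

We can now use a segment tree with lazy updates. Its leaves are the values $h$, and each node stores a map, initially the identity. The set $F_k(h)$ results from applying to $S_0$ the maps on the path from leaf $h$ to the root.

At step $k$, descend to leaf $r(k)$. On the way, compose the map of each internal node onto both children and reset it to the identity. Read $F_{k-1}(r(k))$ at the leaf and create $S_k$. Then compose "$+z_k$" onto the leaf and the right siblings of the path, and "$\cup S_k$" onto the left siblings.

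Each step creates $O(\log n)$ gates, and every sum has an input gate as one argument. Exact evaluation thus costs $O(W)$ per gate. Together with Section 2.2, this proves the following.

**Theorem 3.1** *Suppose that $P$ is given as the intersection of two linear orders. Then POK can be solved exactly in $O(nW\log n)$ time. It has a deterministic FPTAS with time $\tilde O(n/\varepsilon)$, and one with time $O(n^2\varepsilon^{-1}\log^2n)$.*

## 4 POK on orders with an excluded induced minor

Fix a graph $H$ on $h\ge3$ vertices. We assume that the comparability graph of $P$ excludes $H$ as an induced minor. This property passes to subposets.

### 4.1 Covering a poset by small ideals

Let $K_h^{(s)}$ be the complete graph $K_h$ with each edge subdivided $s$ times. Every $h$-vertex graph is an induced minor of $K_h^{(1)}$.

Two vertex sets are *anticomplete* if they are disjoint and no edge joins them. An *$h$-frame* consists of connected sets $X_i$ and $Y_{ij}$, $1\le i<j\le h$, such that $Y_{ij}$ meets $X_i$ and $X_j$, and all other pairs of these sets are anticomplete.

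An induced minor $K_h^{(3)}$ yields an $h$-frame. Take for $X_i$ the branch set of $i$ together with its neighboring branch sets, and for $Y_{ij}$ the three subdivision sets of the edge $ij$. Conversely, an $h$-frame yields an induced minor $K_h^{(1)}$. Use the sets $X_i$ and the interiors of shortest $X_i$–$X_j$ paths in the sets $Y_{ij}$.

We use the following result.

**Lemma 4.1** [13] *For every fixed graph $H'$, a graph with $e$ edges and no induced minor $H'$ has a vertex partition $(A,S,B)$ with $A$ anticomplete to $B$, $|S|=O(\sqrt e)$, and each of $A,B$ containing at most two thirds of the vertices. Such a partition can be found in randomized polynomial time.*

The next lemma applies these separators recursively, in the manner of Frederickson [8].

**Lemma 4.2** *There is a constant $c=c(h)\ge1$ with the following property. Let $0<\eta\le1/2$ and $\delta=\eta^3/(36c)^2$. Let $D$ be a subposet of $P$, and let $\nu\ge0$ satisfy $\nu(D\cap\downarrow v)\le\delta$ for all $v\in D$. In expected polynomial time one can find ideals $D_1,\dots,D_r$ of $D$ with $\nu(D_j)\le\eta$ such that, for every function $0\le f\le\nu$,*

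$$\sum_jf(D_j)\le f(D)+\eta\nu(D),\qquad f\Big(\bigcup_jD_j\Big)\ge f(D)-\eta\nu(D).$$

**Proof.** Consider an ideal $K$ of $D$ with $M=\nu(K)>\eta$. Put $q=12n/\delta$. In the comparability graph of $K$, replace each job $v$ by a clique of $\lfloor q\nu(v)\rfloor+1$ twins.

The new graph has polynomial size and at most $\frac{13}{12}qM$ vertices. Charging each edge to its upper job shows that it has $O(q^2\delta M)$ edges. An $h$-frame in it would project to an $h$-frame in the original graph, so it excludes $K_h^{(3)}$.

Apply Lemma 4.1. Put a job in $S$ if all its copies lie in the separator. Otherwise put it in $A$ or $B$, according to the side containing its remaining copies. Then $A$ and $B$ are anticomplete, and for a suitable $c$,

$$\nu(S)\le c\sqrt{\delta M},\qquad\nu(A\cup S),\ \nu(B\cup S)\le\tfrac{13}{18}M+c\sqrt{\delta M}\le\tfrac34M.$$

Recurse on the ideals of $K$ generated by $A$ and by $B$. They lie in $A\cup S$ and $B\cup S$, respectively. Starting from $D$, the recursion has depth $O(\log n)$, and its leaves are the $D_j$.

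A split duplicates or loses only jobs in $S$. It therefore suffices to show that the total $\Sigma$ of all the values $\nu(S)$ is at most $\eta\nu(D)$. Among the nodes with measure in $(\eta(4/3)^i,\eta(4/3)^{i+1}]$, none is an ancestor of another. Their total measure is thus at most $\nu(D)+\Sigma$. Hence

$$\Sigma\le\sum_{i\ge0}c\sqrt{\delta/\eta}\,(3/4)^{i/2}(\nu(D)+\Sigma)\le\tfrac\eta2(\nu(D)+\Sigma),$$

which gives the claim. ∎

### 4.2 Obtaining a PTAS

**Theorem 4.1** *For every fixed $H$ and $0<\varepsilon\le1/2$, POK on orders whose comparability graph excludes $H$ as an induced minor has a $(1-\varepsilon)$-approximation algorithm with expected running time $n^{O_H(\varepsilon^{-4}\log(1/\varepsilon))}$ times a polynomial in the input length.*

**Proof.** Replacing $p_j$ by $(n+1)p_j+1$ and $b$ by $(n+1)b+n$ preserves the feasible sets, so assume $p_j\ge1$. Let $I^*$ be optimal, and guess $V$ as before. Put $\eta=\varepsilon/14$, take $\delta$ from Lemma 4.2, and let $\alpha=\eta\delta/6$. We try all guesses below and return the best feasible outcome.

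The family of sets $\uparrow u$ has VC-dimension less than $h$. Indeed, a shattered set $v_1,\dots,v_h$ is an antichain. Choose $u_{ij}$ lying below exactly $v_i$ and $v_j$ among these jobs. The $u_{ij}$ also form an antichain, and together with the $v_i$ they induce $K_h^{(1)}$, which is impossible.

By the $\varepsilon$-net theorem [9], there is a set $Z\subseteq I^*$ of size $O(h\alpha^{-1}\log\alpha^{-1})$ that meets every set $I^*\cap\uparrow u$ of weight at least $\alpha\,OPT$. Guess $Z$, and put $J=\downarrow Z$ and $b'=b-p(J)$. If $b'=0$, then $J=I^*$. Otherwise define $\nu(v)=p_v/b'+w_v/V$. We have $\nu(I^*\setminus J)\le3$, and so

$$\sum_{v\in I^*\setminus J}w_v\,\nu(\downarrow v\setminus J)=\sum_{u\in I^*\setminus J}\nu(u)\,w(I^*\cap\uparrow u)\le3\alpha\,OPT\le\eta\delta V.$$

The set $N'=\{v\notin J:\nu(\downarrow v\setminus J)\le\delta\}$ is an ideal of $P-J$. By the last inequality, $I'=I^*\cap N'$ satisfies $w(J)+w(I')\ge OPT-\eta V$.

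Guess the largest multiple $T$ of $\eta V$ with $T\le(1-4\eta)w(I')$. Over $N'$, solve the linear program

$$\min\ p\cdot x\quad\text{subject to}\quad w\cdot x=T,\quad x_v\le x_u\ \ (u\prec v),\quad0\le x\le1.$$

Scaling the indicator vector of $I'$ shows that its value is at most $(1-4\eta)b'$.

A basic solution takes at most one value strictly between $0$ and $1$. Otherwise two level sets could be perturbed in both directions while preserving the equation. Thus $x=\mathbf 1_{I_1}+\theta\mathbf 1_D$, where $I_1$ and $I_1\cup D$ are ideals of $N'$. Also $\theta\nu(D)\le3$.

Apply Lemma 4.2 to $D$, and credit each job of $\bigcup_jD_j$ to one piece containing it. The pieces have total processing time $p_0\le p(D)+\eta\nu(D)b'$ and total credited weight $w_0\ge w(D)-\eta\nu(D)V$. Each piece has weight at most $\eta V$.

Sort the nonempty pieces by decreasing credited weight per unit of processing time. Take the longest prefix with total processing time at most $\theta p_0$. Its credited weight is at least $\theta w_0-\eta V$.

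The chosen pieces, together with $I_1$ and $J$, form an ideal of $P$. Its processing time is at most $p(J)+p\cdot x+3\eta b'\le b$. Its weight is at least

$$w(J)+T-4\eta V\ge w(J)+w(I')-13\eta V\ge OPT-14\eta V\ge(1-\varepsilon)OPT.$$

The enumeration of $Z$ gives the stated exponent. ∎

**Corollary 4.1** *POK has a randomized PTAS on each of the following classes.*

1. *Orders with no crown on $t$ or more jobs, for fixed $t\ge6$.*
2. *Orders whose cover graph has no $K_h$ minor, for fixed $h$.*
3. *Finite subsets of $\mathbb R^3$ ordered by a pointed convex cone. These include the 3-dimensional orders and the containment orders of disks.*

**Proof.** For the first class, a chordless cycle of length at least five in a comparability graph is a crown. Hence the $t$-cycle is excluded as an induced minor. For the other two classes we exclude a frame, and with it some $K_h^{(3)}$.

For the second class, replace each set $S$ of an $h$-frame by $\downarrow S\cap\uparrow S$. The new sets are connected in the cover graph, and anticomplete sets become disjoint sets. They give a $K_h$ minor of the cover graph.

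For the third class, draw each comparable pair as a segment and project to a plane along a nonzero vector of the cone. Suppose that the images of $u\prec v$ and $u'\prec v'$ meet. The segments then contain comparable points, say $q\preceq q'$, and hence $u\preceq q\preceq q'\preceq v'$. So anticomplete sets have disjoint drawings.

Given a 5-frame, route each edge $ij$ of $K_5$ through $X_i\cup Y_{ij}\cup X_j$. This maps $K_5$ into the plane so that edges with no common endpoint have disjoint images, contradicting the van Kampen–Flores theorem [18]. ∎

## 5 Applications to scheduling

Consider $1|prec|\sum w_jC_j$, the minimization of total weighted completion time on one machine. Woeginger [21] showed that a pseudopolynomial POK algorithm on a class closed under subposets and reversal gives a polynomial-time $(\frac{1+\sqrt5}2+\varepsilon)$-approximation on that class; see also [12, Theorem 4.1]. Crown-free orders have both closure properties, so Theorem 2.1 yields the following.

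**Corollary 5.1** *For every fixed $\varepsilon>0$, the problem $1|prec|\sum w_jC_j$ on crown-free orders has a polynomial-time $(\frac{1+\sqrt5}2+\varepsilon)$-approximation algorithm.*

For orders of interval dimension two, this improves the ratio $1.75$ of [2]. Better ratios are known for 2-dimensional, interval and convex bipartite orders [2].

## 6 Evidence of hardness

We use the direct-OR theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. Assume SETH and fix $\gamma,\delta>0$. Given $k$ Subset Sum instances, each with $O(\log k)$ numbers and target $O(k^\gamma)$, one cannot decide in $O(k^{1+\gamma-\delta})$ time whether at least one has a solution.

**Theorem 6.1** *Assume SETH and fix $\gamma,\delta>0$. No algorithm computes a $(1-\varepsilon)$-approximation for 2-dimensional POK in $O((n/\varepsilon)^{1-\delta})$ time, even for out-forests with polynomially bounded data and $1/\varepsilon=n^{\gamma+o(1)}$.*

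**Proof.** Let $T=\Theta(k^\gamma)$ be an integer bounding all targets $T_i$, and discard numbers larger than $T$. For instance $i$, create a root with $p=w=3T-T_i$. For each of its numbers $a$, give the root a child with $p=w=a$.

Put $b=3T$. At most one root fits, so $OPT=3T$ exactly when some instance has a solution. An approximation with $\varepsilon=1/(4T)$ decides this. The forest is 2-dimensional and has $k\le n=O(k\log k)$ jobs. The assumed algorithm would therefore take $O(k^{1+\gamma-\delta})$ time. ∎

Theorem 4.1 cannot extend to dimension four under the Exponential Time Hypothesis. The vertex–edge poset of a bipartite graph embeds in a product of two stars, so it has dimension at most four. POK on these posets contains bipartite densest $k$-subgraph. Up to a constant factor this is as hard as the general problem, which has no constant-factor approximation under that hypothesis [16].

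## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1), 2022.

[2] C. Ambühl, M. Mastrolilli, N. Mutsanas, and O. Svensson. On the approximability of single-machine scheduling with precedence constraints. *Mathematics of Operations Research*, 36:653–669, 2011.

[3] V. Ashvinkumar. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337, 2026.

[4] V. Ashvinkumar, A. Bernstein, and A. Karczmarz. Faster approximation algorithms for restricted shortest paths in directed graphs. arXiv:2410.17179, 2024.

[5] F. Capelli. Understanding the complexity of #SAT using knowledge compilation. In *Proc. LICS*, 2017.

[6] C. Carbonnel, M. Romero, and S. Živný. Point-width and Max-CSPs. *ACM Transactions on Algorithms*, 16(4), 2020.

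[7] L. Chen, J. Lian, Y. Mao, and G. Zhang. A nearly quadratic-time FPTAS for Knapsack. In *Proc. STOC*, 2024.

[8] G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM Journal on Computing*, 16:1004–1022, 1987.

[9] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

[10] D. S. Johnson and K. A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research*, 8:1–14, 1983.

[11] D. Kempa and T. Kociumaka. String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure. In *Proc. STOC*, 2019.

[12] S. G. Kolliopoulos and G. Steiner. Partially ordered knapsack and applications to scheduling. *Discrete Applied Mathematics*, 155:889–897, 2007.

[13] T. Korhonen and D. Lokshtanov. Induced-minor-free graphs: separators, subexponential algorithms, and improved hardness results. In *Proc. SODA*, 2024.

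[14] D. H. Lorenz and D. Raz. A simple efficient approximation scheme for the restricted shortest path problem. *Operations Research Letters*, 28:213–219, 2001.

[15] A. Lubiw. Doubly lexical orderings of matrices. *SIAM Journal on Computing*, 16:854–879, 1987.

[16] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. In *Proc. STOC*, 2017.

[17] X. Mao. (1−ε)-approximation of Knapsack in nearly quadratic time. In *Proc. STOC*, 2024.

[18] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[19] R. Paige and R. E. Tarjan. Three partition refinement algorithms. *SIAM Journal on Computing*, 16:973–989, 1987.

[20] W. T. Trotter. *Combinatorics and Partially Ordered Sets*. Johns Hopkins University Press, 1992.

[21] G. J. Woeginger. On the approximability of average completion time scheduling under precedence constraints. *Discrete Applied Mathematics*, 131:237–252, 2003.

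## Appendix

We prove Lemma 2.3. Where the point set is not nearly straight, the rule samples it on a grid positioned by its shape. Nearly straight parts are examined at a finer vertical scale. Choosing sample positions from the data, with featureless regions treated separately, is in the spirit of string synchronizing sets [11].

Take $c_0$ to be a large multiple of $10$, and put

$$a=Q^{-2},\quad\kappa=Q^{-4},\quad\eta=Q^{-5},\quad g=Q^{-16},\quad h=Q^{-33}.$$

**The rule.** A *scale* is a power of two in $[1/(UQ^3),U]$. Consider every scale $\gamma$ and every interval $I$ of length at most $Q$, with integer endpoints, that contains the abscissa of a point of $B$.

An integer $k$ is *admissible* if $k=0$ or $|k-\lambda/\gamma|\le Q^2$. Here $\lambda$ is the right slope, at the midpoint of $I$, of the upper concave envelope of the points of $B$ over $I$, when that slope exists. Each admissible $k$ defines a *profile*

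$$M(c)=\max\{y/\gamma-kx-(x-c)^2:(x,y)\in B,\ x\in I\},\qquad c\in I.$$

The maximizing abscissa $x(c)$ is nondecreasing, and $M'(c)=2(x(c)-c)$ wherever the derivative exists. So $M$ is $2Q$-Lipschitz, and $M'$ has total variation at most $4Q$. To *mark* $c$ means to put one maximizing point in $\Pi(B)$.

A *probe* is a tuple $(K,d,\beta,s)$. Here $K$ is an interval with endpoints in $\eta\mathbb Z$, both $K$ and $K+d$ lie in $I$, and $d,\beta,s\in\eta\mathbb Z\cap[-Q^3,Q^3]$. Its value is

$$V^s=\max_{c\in K}\big(\min\{M(c),M(c+d)-\beta\}-sc\big).$$

For every profile, make the following marks.

1. Mark all of $h\mathbb Z\cap I$.
2. For every probe, mark $c$ and $c+d$ for one maximizer $c$.
3. For every two probes differing only in the slopes $s$ and $s+\eta$, put $\pi=(V^s-V^{s+\eta})/\eta$ and mark all of $(\pi+h\mathbb Z)\cap I$.

A unit strip meets $Q^{O(1)}$ profiles, and each makes $Q^{O(1)}$ marks. Each probe is evaluated by scanning piecewise quadratic functions with a common leading coefficient, so all numbers are rational. The size and time bounds follow.

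Translating the graph of $M$ by $(o,e)$ adds $e-so$ to $V^s$, provided that $K$ moves with it. It therefore adds $o$ to $\pi$. Thus the third grid moves with the points.

**Runs.** Append the step $B_{T+1}=\Pi(B_T)$, $o_{T+1}=o_T$, and put $S_t=B_t-o_t$.

A *run* consists of a range of times, a scale $\gamma$, an integer $k$, a real $e$, and two intervals $J=[\xi-H,\xi+H]$ and $I^*\subseteq[-Q^2,Q^2]$. The *radius* $H$ is an integer at least $Q/20$, and $|I^*|\le Q$. The run defines

$$M_t(c)=\max\{y/\gamma-kx-e-(x-c)^2:(x,y)\in S_t,\ x\in I^*\},\qquad c\in J.$$

We impose two conditions at every time of the run.

- The maxima exist, and $J$ and all maximizing abscissas lie in $I^*$ at distance at least one from its ends.
- The integer $k$ is admissible for $B_t$, $\gamma$, and the largest interval with integer endpoints inside $I^*$ shifted by the abscissa of $o_t$.

On $J$, the function $M_t$ is then a translate of a profile of $B_t$. Marked points survive to $S_{t+1}$, so $M_{t+1}(c)\ge M_t(c)$ at every marked $c\in J$. The first grid gives

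$$M_{t+1}\ge M_t-4Qh\quad\text{on }J.\tag{4}$$

This uses the two conditions only at time $t$. Call a time $t$ *flat* if $M_t$ is within $1$ of an affine function on $J$.

**Lemma A.1** *Let $\sigma<\sigma'$ be times of a run with no flat time strictly between them. If $|M_t(\xi)|\le Q$ for $\sigma\le t\le\sigma'$, then $M_{\sigma'}\ge M_\sigma-1$ on $J$.*

**Proof.** Use (4) for the first step, and divide the remaining steps into phases. A phase starting at $r$ ends at the first time $r'$ when $M_{r'}-M_r>\kappa$ somewhere on $J$, or at $\sigma'$. We first show that

$$M_{r'}\ge M_r-Q^{-14}\quad\text{on }J.\tag{5}$$

Divide $J$ into intervals of length $a$ and ignore the first and last. If the average slopes of $M_r$ on these intervals all differed by at most $1/Q$, then $r$ would be flat. Hence there are interior division points $u,v$ and a slope $s\in\eta\mathbb Z$, $|s|\le2Q$, with

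$$M_r(u)-M_r(u-a)\ge\Big(s+\frac1{3Q}\Big)a,\qquad M_r(v+a)-M_r(v)\le\Big(s-\frac1{3Q}\Big)a.$$

Put $d=v-u$, and choose $\beta\in\eta\mathbb Z$ within $\eta$ of $M_r(v)-M_r(u)$. For $s'\in\{s,s+\eta\}$ consider

$$E_t(c)=\min\{M_t(c),M_t(c+d)-\beta\}-s'c\quad\text{on }[u-a,u+a],$$

and let $V_t^{s'}$ be its maximum. The two slope inequalities give $E_r(u\pm a)\le E_r(u)-Q^{-3}/3+3\eta$.

For $r\le t<r'$, the function $E_t$ is $5Q$-Lipschitz and at most $E_r+\kappa$. It is therefore smaller than $E_r(u)$ within distance $\eta$ of either end.

If $V_t^{s'}\ge V_r^{s'}$, its maximum is thus attained away from the ends. After translating back to $B_t$, we may round the interval inward to $\eta\mathbb Z$ without changing the maximum. So $V_t^{s'}$ is, up to translation, the value of a probe, and the second kind of mark gives $V_{t+1}^{s'}\ge V_t^{s'}$.

By induction, both sequences $V_t^{s'}$ are nondecreasing for $r\le t<r'$, and each rises by at most $\kappa$. Hence $\pi_t=(V_t^s-V_t^{s+\eta})/\eta$ has total variation at most $2\kappa/\eta=2Q$. The third kind of mark gives $M_{t+1}\ge M_t$ on $(\pi_t+h\mathbb Z)\cap J$.

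Fix $c\in J$ and choose $\alpha$ with $c\in[\alpha-h,\alpha+g]\subseteq J$. Let $\lfloor x\rfloor_\pi$ be the largest point of $\pi+h\mathbb Z$ not exceeding $x$, and put

$$\Phi_t(\pi)=\frac1g\int_\alpha^{\alpha+g}M_t(\lfloor x\rfloor_\pi)\,dx.$$

Then $|\Phi_t(\pi)-M_t(c)|\le4Qg$ and $\Phi_{t+1}(\pi_t)\ge\Phi_t(\pi_t)$. The function $\Phi_t$ is continuous and has period $h$. Taking $\alpha=0$ for notation, for $0<\pi<h$ we have

$$g\Phi_t(\pi)=h\sum_{i=0}^{g/h-1}M_t(\pi+ih)+\pi\big(M_t(\pi-h)-M_t(\pi+g-h)\big).$$

The derivative of the right side is

$$\Big(h\sum_iM_t'(\pi+ih)-\int_{\pi-h}^{\pi+g-h}M_t'\Big)+\pi\big(M_t'(\pi-h)-M_t'(\pi+g-h)\big).$$

Each of its two terms is bounded in absolute value by $h$ times the variation of $M_t'$. So $\Phi_t$ is $(8Qh/g)$-Lipschitz. Summing over the phase gives

$$M_{r'}(c)\ge M_r(c)-8Qg-16Q^2h/g=M_r(c)-24Q^{-15},$$

which proves (5).

The difference $M_{r'}-M_r$ is $4Q$-Lipschitz. Every phase except possibly the last therefore raises $\int_JM_t$ by at least $\kappa^2/(8Q)-Q^{-13}\ge Q^{-10}$. Since $|M_t|\le2Q^2$, there are at most $4Q^{13}+1$ phases. The total loss is at most $5/Q+4Qh<1$. ∎

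A run *sinks* if $M_{t_1}(\xi)\le M_{t_0}(\xi)-20$ for some times $t_0<t_1$.

**Lemma A.2** *No run of radius $Q/10$ sinks.*

**Proof.** Suppose that a run of radius $H$ sinks at scale $\gamma$. We show that $\gamma/2$ is also a scale, and construct a sinking run at that scale with radius at least $H-15\sqrt Q$. For large $c_0$ there are fewer than $\sqrt Q/300$ scales. Starting from radius $Q/10$, the radius thus stays at least $Q/20$ until the scales are exhausted, which is a contradiction.

Choose $t_1$ as early as possible, and choose $t_0<t_1$ to maximize $M_{t_0}(\xi)$. Adjust $e$ so that $M_{t_0}(\xi)=0$. By (4), $-21\le M_t(\xi)\le0$ on $[t_0,t_1]$.

By Lemma A.1, this range contains flat times. The first, $f$, satisfies $M_f(\xi)\ge-1$, and at the last one the value is at most $-19$. Let $f'>f$ be the first flat time with

$$M_{f'}(\xi')\le M_f(\xi')-18\quad\text{for some }\xi'\in\{\xi-20,\xi,\xi+20\}.$$

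For each flat $t\in[f,f']$, Lemma A.1 gives $M_t\ge M_f-19$ at these three points. Also $M_t(\xi)\le M_f(\xi)+1$. Hence the affine approximations of $M_t$ and $M_f$ differ in slope by at most $24/20$.

Round the slope of the approximation of $M_f$ to a nearest integer $s$, keeping its value at $\xi$. Call the resulting affine function $\ell$. At flat times in $[f,f']$, the function $M_t-\ell$ is within $1$ of an affine function whose slope is at most $2$ in absolute value. Moreover $|M_t-\ell|\le22+2H$ at these times. Applying Lemma A.1 on both sides of each intervening time gives $|M_t-\ell|\le4H$ throughout $[f,f']$.

Complete the square. For a suitable constant $e'$, put $v(x,y)=y/\gamma-(k+s)x-e'$. Then

$$N_t(c):=(M_t-\ell)(c-s/2)=\max\{v(x,y)-(x-c)^2:(x,y)\in S_t,\ x\in I^*\}$$

for $|c-\tilde\xi|\le H$, where $\tilde\xi=\xi+s/2$. Put $\zeta=\xi'+s/2$ and $R=\lceil5\sqrt H\rceil$.

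If $|c-\tilde\xi|\le H-R$, every maximizer for $N_t(c)$ has $|x-c|\le R$. Otherwise, moving $c$ a distance $R$ toward $x$ would raise $N_t$ by more than $8H$. Taking $c=\tilde\xi\pm(H-R)$ shows that

$$I'=[\tilde\xi-H+2R,\ \tilde\xi+H-2R]\subseteq I^*.$$

Every point of $S_t$ over $I'$ has $v\le N_t(x)\le4H$, and every maximizer has $v\ge-4H$. Let $\lambda$ be the affine approximation of $N_{f'}$. At time $f'$, every point over $I'$ satisfies

$$v\le\lambda(x)+1\le N_{f'}(\zeta)+2+2|x-\zeta|.\tag{6}$$

Let $z_0=(x_0,y_0)$ be a maximizer for $N_f(\zeta)$, and let $z_\pm$ be maximizers for $N_{f'}(\zeta\pm3R)$. We have

$$v(z_0)\ge N_{f'}(\zeta)+18+(x_0-\zeta)^2>\lambda(x_0)+1.$$

By (6), $z_0$ lies strictly above the segment $z_-z_+$. These three points of $\Lambda$ therefore span a triangle of area at least $1/(2U)$. They lie in the parallelogram given by $x\in I'$ and $|v|\le4H$, whose area is at most $16H^2\gamma\le4Q^2\gamma$. Thus $\gamma\ge1/(8UQ^2)$, and $\gamma/2$ is a scale.

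The new run uses times $[f,f']$, scale $\gamma/2$, the integer $2(k+s)$, the interval $I'$, center $\zeta$, and radius $H-4R-20\ge H-15\sqrt Q$. Its functions are

$$\widehat M_t(c)=\max\{2v(x,y)-(x-c)^2:(x,y)\in S_t,\ x\in I'\}.$$

Using a maximizer for $N_t(c)$ gives $\widehat M_t(c)\ge2N_t(c)\ge-8H$. Since $2v\le8H$ over $I'$, every new maximizer has $|x-c|\le4\sqrt H\le R$. This verifies the first condition for a run.

For the second condition, use the maximizers for $N_t(\tilde\xi\pm3R)$. They show that the concave envelope of $2v$ lies in $[-8H,8H]$ within distance one of the midpoint of the rounded interval. Its slope at the midpoint is at most $16H\le Q^2$ in absolute value. Hence $2(k+s)$ is admissible.

Finally, (6) gives

$$\widehat M_{f'}(\zeta)\le2N_{f'}(\zeta)+8\le2N_f(\zeta)-28\le\widehat M_f(\zeta)-28.$$

So the new run sinks. ∎

**Proof of Lemma 2.3.** We maintain an *anchor* $(\xi,y_0)\in S_{t_0}$ with $y_0\ge0$, starting with the origin at time zero. Put $I^*=[\xi-Q/2,\xi+Q/2]$. Whenever the current set $S_t$ has a point over $I^*$ with $y+1\ge2(y_0+1)$, make that point the new anchor.

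There are at most $\log_2(2U+1)$ replacements, and each moves $\xi$ by at most $Q/2$. Hence $I^*$ always lies in $[-Q^2,Q^2]$.

Between replacements, choose the scale $\gamma$ with $20\gamma\le y_0+1<40\gamma$. Use $k=0$, $e=y_0/\gamma$ and $H=Q/10$. Every point over $I^*$ has $(y-y_0)/\gamma<40$, and $M_{t_0}(\xi)\ge0$.

If $M_t(\xi)\ge-21$, some point has $|x-\xi|\le8$ and $(y-y_0)/\gamma\ge-21$. Comparison with this point shows that every maximizer for $c\in J$ is within $2H+9$ of $\xi$. The conditions for a run then hold at time $t$.

We claim that $M_t(\xi)>-20$ until the next replacement. If this holds through time $t$, then (4) gives $M_{t+1}(\xi)>-21$. The run therefore extends to time $t+1$, unless the anchor is replaced. Lemma A.2 then gives $M_{t+1}(\xi)>-20$, proving the claim.

At the last time, some point over $I^*$ consequently has $y>y_0-20\gamma\ge-1$. Its ordinate is an integer, so $y\ge0$. Translating it by $o_T$ gives the required point of $\Pi(B_T)$. ∎
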